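\documentclass[11pt,journal,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\supp}{\mathop{\rm supp}}
\newcommand{\T}{^{\rm T}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bW}{{\bf W}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bz}{{\bf z}}

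\begin{document}

\title{Weakly Convex Sparse Logistic Regression:\\
Convergence without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we determine the long run behavior of proximal gradient descent for
logistic regression with a weakly convex sparsity penalty. Nothing is assumed about
the data or the initial point, and the iterates need not have a limit point.
For every penalty with a semialgebraic derivative, including MCP and SCAD,
we prove that the fitted probabilities converge and that the objective approaches
its limit at the rate $O(1/k)$. The iterates either converge to a critical point,
or satisfy $\bt_k/\log k\to\bu$, where $\bu$ is the maximum margin vector for the
features in its own support. The second case can occur only if the penalty is
eventually constant. In that case a constant stepsize $\alpha$ gives
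$\bt_k=\bu\log k+O(\log\log k)$ and an objective gap asymptotic to
$\|\bu\|^2/(\alpha k)$. The results are then specialized to the iterative
firm-shrinkage algorithm. Examples show that the remainder is sharp, and that no
rate holds for arbitrary weakly convex penalties.
\end{abstract}

\section{Introduction}

Logistic regression predicts a binary label from a linear function of the features,
and a sparsity penalty is commonly added when only a few features are believed to matter.
Given training pairs $({\bf x}^{(i)},y^{(i)})\in\reals^d\times\{0,1\}$, $i=1,\ldots,N$,
let $\ba_i=(2y^{(i)}-1){\bf x}^{(i)}$, and let $\bA$ be the matrix with rows $\ba_i\T$.
The logistic loss is
\[
l(\bt)=\sum_{i=1}^N\ell(\ba_i\T\bt),\qquad \ell(z)=\log(1+e^{-z}).
\]
With $p(z)=-\ell'(z)=1/(1+e^z)$, the model gives the wrong label of sample $i$
the probability $p(\ba_i\T\bt)$.

Shen and Gu \cite{Shen2017} studied the problem
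\begin{equation}\label{main}
\mbox{minimize}\quad \Phi(\bt)=l(\bt)+\beta J(\bt),\qquad J(\bt)=\sum_{j=1}^dF(\theta_j),
\end{equation}
where $\beta>0$ and $F$ is a weakly convex sparsity inducing function,
together with the iteration
\begin{equation}\label{alg}
\bt_{k+1}\in\prox_{\alpha_k\beta J}\big(\bt_k-\alpha_k\nabla l(\bt_k)\big).
\end{equation}
Their convergence theorem \cite[Theorem 5]{Shen2017} covers a constant and a
backtracking stepsize. It states that $\Phi(\bt_k)$ decreases to a limit, and that the
steps and the first order residuals tend to zero. It gives no rate and does not say
where the iterates go.

The usual way to strengthen such a statement is the Kurdyka--{\L}ojasiewicz (KL) theory,
which requires the iterates to have a limit point. For problem \eqref{main} this is a real
restriction. Popular penalties are constant far from the origin, and high dimensional
data are typically separable, so $\Phi$ is not coercive. It may even have no critical
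point. In this work we remove the restriction and describe every run of \eqref{alg}.

\subsection{Contribution and outline}

We keep the stepsize rules of \cite{Shen2017} and add one hypothesis, namely that $F'$
is semialgebraic. For all data and all initial points we obtain the following.
\begin{itemize}
\item The critical points of $\Phi$, including those at infinity, produce only finitely
many vectors of fitted probabilities. This is proved in section \ref{sec:problem}.

\item Along \eqref{alg} the fitted probabilities converge, and the objective gap is $O(1/k)$.
The iterates either converge, or diverge logarithmically along a maximum margin vector
for a subset of the features. For the constant stepsize we find the exact leading term
of the gap in the divergent case, and we locate the iterates up to $O(\log\log k)$.
These are the main results, and they are in section \ref{sec:method}.

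\item For the iterative firm-shrinkage algorithm we also describe the individual
coordinates, in section \ref{sec:specific}. The examples of section \ref{sec:examples}
show that the estimates are sharp and that the added hypothesis cannot simply be dropped.
\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\theta_{k,j}$ for
the $j$th entry of $\bt_k$, and $\bA_I$ for the rows of $\bA$ indexed by $I$.
The function $p$ acts on vectors entrywise, so $\nabla l(\bt)=-\bA\T p(\bA\bt)$.
The set $\prox_{g}(\bv)$ consists of the minimizers of $g(\cdot)+\frac12\|\cdot-\bv\|^2$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They may depend on the problem and on the run, but not on the iteration number $k$.
Estimates involving $k$ are asserted for all large $k$. We often use
\begin{equation}\label{elementary}
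\ell''\leq\tfrac14,\qquad \ell''(z)\leq p(z)\leq\ell(z)\leq e^{-z},\qquad
p(z)\geq e^{-z}-e^{-2z}.
\end{equation}
In particular, $\log\ell$ is $1$-Lipschitz.

\section{Related works}

\subsection{Proximal gradient methods for nonconvex problems}

For a KL objective, bounded proximal gradient sequences have finite length
\cite{Attouch2013}, and the {\L}ojasiewicz exponent gives a rate \cite{Attouch2009}.
Later works replace boundedness by the existence of one limit point \cite{Jia2023,Kanzow2024}.
The line search methods for nonconvex sparse models in \cite{Gong2013,Zhang2023} also
come with guarantees about limit points, while \cite{Loh2013} adds a norm constraint to
the problem. Thus the behavior of runs of \eqref{alg} that have a limit point is known.
These results give no description of a run with $\|\bt_k\|\to\infty$.

\subsection{Divergent gradient trajectories}

For unpenalized logistic regression on separable data, Soudry et al.\ \cite{Soudry2018}
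proved that gradient descent satisfies $\bt_k=\bu\log k+O(\log\log k)$, where $\bu$ is the
hard margin SVM solution, and that the loss is $O(1/k)$. Large stepsizes are treated in
\cite{Wu2023}. Ji and Telgarsky \cite{Ji2018} handled arbitrary data by splitting the
samples into a separable part and a remainder. We borrow this splitting, as well as the
idea from \cite{Soudry2018} of studying $\bt_k-\bu\log k$. In these works the objective is
smooth and the limit direction is determined by the data. Neither is true for \eqref{main}.

Do, Jentzen, and Kuckuck \cite{Do2026} recently proved directional convergence for the
gradient flow of every definable $C^1$ function. That theorem concerns continuous time
and differentiable objectives, and it does not identify the direction or the rate.
Our proof of directional convergence uses rescaled limit curves, in the spirit of the
asymptotic pseudotrajectories in \cite{Benaim1999}. The quantity that is monotone along
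these curves is an analogue of the normalized margin of \cite{Lyu2020}.

\subsection{Finiteness of critical sets}

The transcendence theorem of Ax \cite{Ax1971} has been used to exclude arcs of critical
points of Gaussian mixture densities by Am\'endola and Rodriguez \cite{Amendola2026}
and by Okuno \cite{Okuno2026}, who extends an argument of Wang.
Lemma \ref{lem:finite} has the same overall strategy. Arcs of critical points do
occur in our problem, so the task here is to show that the fitted values are constant
along them.

\subsection{Weakly convex sparsity inducing functions}

\begin{definition}\label{def:F}\cite{Chen2014}
A function $F:\reals\to\reals_+$ is weakly convex and sparsity inducing if it is even,
$F(0)=0$, $F\not\equiv0$, $F$ is nondecreasing and $F(t)/t$ is nonincreasing on
$(0,\infty)$, and $H(t)=F(t)+\zeta t^2$ is convex for a parameter $\zeta>0$.
\end{definition}

Such an $F$ is Lipschitz. We put $\partial F(t)=\partial H(t)-2\zeta t$, define
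$\partial J$ coordinatewise, and put $\partial\Phi=\nabla l+\beta\partial J$.
These are the limiting subdifferentials, and their graphs are closed.
A point is critical if ${\bf 0}\in\partial\Phi(\bt)$.

\begin{definition}\label{def:tame}
A function as in Definition \ref{def:F} is \emph{tame} if the graph of $\partial F$ is
semialgebraic. It is \emph{eventually constant} if it is constant on $[\tau,\infty)$
for some $\tau>0$.
\end{definition}

MCP \cite{Zhang2010} and SCAD \cite{Fan2001} are tame and eventually constant.
The penalties $\log(1+|t|)$, $|t|/(1+|t|)$, and $\arctan|t|$ are tame and not eventually
constant. If $F$ is tame, then $F'$ is analytic outside a finite set, and it has convergent
Puiseux expansions on each side of the exceptional points and at infinity.
Integrating them shows that $F$ is subanalytic. Moreover, $F'(\infty)=\lim_{t\to\infty}F'(t)$
exists, and $F'(t)$ is either zero for large $t$ or asymptotic to $ct^{-q}$ for some $q$.

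\subsection{Results used in the proofs}

\begin{itemize}
\item[(R1)] \emph{Hoffman's bound} \cite{Hoffman1952}. For a consistent system of linear
equations and inequalities, the distance from a point to the solution set is at most $C$
times the violation at that point, where $C$ depends only on the coefficient matrix.

\item[(R2)] \emph{Gradient inequality} \cite[Theorem 3.1]{Bolte2007}. Let
$f:\reals^d\to\reals$ be continuous and subanalytic. Near any point $\bar{\bt}$ we have
$|f(\bt)-f(\bar{\bt})|\leq C\,\dist({\bf 0},\partial f(\bt))^{1+\delta}$ for some
$\delta\in(0,1)$. (This is immediate if $\bar{\bt}$ is not critical.)

\item[(R3)] \emph{{\L}ojasiewicz inequality} \cite[Theorem 6.4]{Bierstone1988}. Let
$r,\psi\geq0$ be continuous subanalytic functions on a compact subanalytic set.
If $\psi=0$ implies $r=0$, then $r\leq C\psi^\delta$ for some $\delta>0$.

\item[(R4)] \emph{Analytic cell decomposition} \cite{Wilkie1996,Dries1994}. A set definable
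in the real exponential field is a finite union of connected real analytic submanifolds.

\item[(R5)] \emph{Ax's theorem} \cite[Theorem 3]{Ax1971}. Let $z_1,\ldots,z_r$, $r\geq1$,
be germs of analytic functions of one variable, linearly independent over $\mathbb Q$
modulo constants. Then $\CC(z_1,\ldots,z_r,e^{z_1},\ldots,e^{z_r})$ has transcendence
degree at least $r+1$ over $\CC$.
\end{itemize}
We also use the classical fact that a bounded sequence whose steps tend to zero has a
connected set of limit points. Such a sequence converges if that set is finite.

\section{Critical points of sparse logistic regression}
\label{sec:problem}

We call $\bpi\in[0,1]^N$ a \emph{critical profile} if there are points $\bt^n$,
not necessarily bounded, such that
\[
\dist({\bf 0},\partial\Phi(\bt^n))\to0,\qquad p(\bA\bt^n)\to\bpi .
\]

\begin{theorem}\label{thm:finite}
If $F$ is tame, then for all data and all $\beta>0$ problem \eqref{main} has only
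finitely many critical profiles.
\end{theorem}

\begin{remark}
No genericity is assumed. In particular $\bA\bt$ takes finitely many values on the
critical set, and the critical set itself is finite whenever $\bA$ has rank $d$.
\end{remark}

The proof rests on the following lemma.

\begin{lemma}\label{lem:finite}
Let $\bB\in\reals^{n\times d}$, ${\bf b}\in\reals^d$, and
${\bf g}({\bf t})=\bB\T p(\bB{\bf t})+{\bf b}$. Let $Q$ be a nonzero real polynomial in
two variables. Then $\bB{\bf t}$ takes finitely many values on the set
\[
\mathcal T=\{{\bf t}\in\reals^d:\ Q(t_j,g_j({\bf t}))=0,\ j=1,\ldots,d\}.
\]
\end{lemma}

\begin{proof}
Suppose not. By (R4) there is an analytic arc ${\bf t}(s)$ in $\mathcal T$, defined near
$s=0$, on which $\bz=\bB{\bf t}$ is not constant. Put $w_i=e^{z_i}$. We work in the field
of meromorphic germs at $s=0$, and note that $p(z_i)$ and $g_j$ belong to $\CC(\bw)$.

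Let $\mathcal L\subset\reals^n$ be the orthogonal complement of the integer vectors $\bf m$
for which ${\bf m}\T\bz$ is constant, and let $r=\dim\mathcal L\geq1$.
Modulo constants, the $z_i$ span a space of dimension $r$ over $\mathbb Q$. By (R5),
\begin{equation}\label{ax}
\mathrm{trdeg}_{\CC}\,\CC(\bz,\bw)\geq r+1 .
\end{equation}
Let $\mathcal R$ be the span of those columns $j$ of $\bB$ for which $g_j$ is constant on
the arc. Put $\mathcal V=\mathcal L\cap\mathcal R$ and $q=\dim\mathcal V$.

First we bound the transcendence degree of $\CC(\bz,\bw)$ over $\CC(\bw)$.
If $g_j$ is not constant, then it is transcendental over $\CC$, so $Q(\cdot,g_j)$ is a
nonzero polynomial and $t_j$ is algebraic over $\CC(\bw)$. Hence $\bv\T\bz$ is algebraic
over $\CC(\bw)$ for $\bv\in\mathcal R^\perp$. For $\bv\in\mathcal L^\perp$ it is constant.
It is therefore algebraic over $\CC(\bw)$ for all
$\bv\in\mathcal L^\perp+\mathcal R^\perp=\mathcal V^\perp$, and the degree is at most $q$.

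Next we bound $\mathrm{trdeg}_{\CC}\,\CC(\bw)$, which is the dimension over $\CC(\bw)$ of
the space of $\CC$-derivations of $\CC(\bw)$. A derivation $\mathcal D$ is determined by the
vector $\bm\eta$ with $\eta_i=\mathcal Dw_i/w_i$. If ${\bf m}$ is an integer vector with
${\bf m}\T\bz$ constant, then $\prod_iw_i^{m_i}$ is constant. If $\bv\in\mathcal V$, then
$\bv\T p(\bz)$ is constant. Applying $\mathcal D$ gives
\[
{\bf m}\T\bm\eta=0\quad({\bf m}\in\mathcal L^\perp),\qquad
\bv\T\bm\Sigma\bm\eta=0\quad(\bv\in\mathcal V),\qquad
\bm\Sigma=\mathrm{diag}\Big(\frac{w_i}{(1+w_i)^2}\Big).
\]
At $s=0$ these conditions have rank $n-r+q$. Indeed, if $\bv\in\mathcal V$ and
$\bm\Sigma(0)\bv\in\mathcal L^\perp$, then $\bv\T\bm\Sigma(0)\bv=0$, and $\bv={\bf 0}$ because
$\bm\Sigma(0)$ is positive definite. They have the same rank over $\CC(\bw)$, so
$\mathrm{trdeg}_{\CC}\,\CC(\bw)\leq r-q$.

The two bounds add up to $r$, which contradicts \eqref{ax}.
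\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The set
\begin{equation}\label{curve}
\{(t,\beta h):h\in\partial F(t)\}\ \cup\ \big(\reals\times\{\pm\beta F'(\infty)\}\big)
\end{equation}
is semialgebraic with empty interior, so some nonzero polynomial $Q$ vanishes on it.

Let $\bpi$ be a critical profile. Passing to a subsequence, assume that every $\theta^n_j$
converges in $[-\infty,\infty]$. Let $I=\{i:0<\pi_i<1\}$ and ${\bf b}=\sum_{\pi_i=1}\ba_i$.
Then $\bA_I\bt^n$ has a finite limit $\bz$. The span of any set of columns of $\bA_I$ is
closed, so $\bz=\bA_I{\bf t}$ for some ${\bf t}$ with $t_j=\lim\theta_j^n$ whenever this limit
is finite. We have $\bA\T\bpi=\bA_I\T p(\bA_I{\bf t})+{\bf b}$. The $j$th entry of this vector
lies in $\beta\partial F(t_j)$ if $\lim\theta^n_j$ is finite, and equals
$\pm\beta F'(\infty)$ otherwise. Thus ${\bf t}\in\mathcal T$ in Lemma \ref{lem:finite}
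with $\bB=\bA_I$. This leaves finitely many values of $\pi_I=p(\bz)$ for each of the
finitely many choices of the sets $\{i:\pi_i=0\}$ and $\{i:\pi_i=1\}$.
\end{proof}

\section{The proximal gradient method}
\label{sec:method}

Put $\bD_k=\bt_{k+1}-\bt_k$. By \eqref{alg} there is $\bh_{k+1}\in\partial J(\bt_{k+1})$ with
\begin{equation}\label{step}
\bD_k=-\alpha_k\big(\nabla l(\bt_k)+\beta\bh_{k+1}\big).
\end{equation}
We call a run \emph{admissible} if its stepsizes lie in a compact subset of $(0,\infty)$ and
\begin{equation}\label{decrease}
\Phi(\bt_{k+1})\leq\Phi(\bt_k)-c\|\bD_k\|^2 .
\end{equation}
The two stepsize rules of \cite{Shen2017} are the following.
\begin{itemize}
\item \emph{Constant rule:} $\alpha_k=\alpha$ with
$1/\alpha>\max(2\beta\zeta,\|\bA\|^2/8+\beta\zeta)$.
\item \emph{Backtracking rule:} start from a value below $1/(2\beta\zeta)$, and at each
iteration reduce the previous stepsize by a fixed factor as often as needed to obtain
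$l(\bt_{k+1})\leq l(\bt_k)+\nabla l(\bt_k)\T\bD_k+\|\bD_k\|^2/(2\alpha_k)$.
\end{itemize}
Both give admissible runs. Weak convexity gives
$J(\bt_{k+1})\leq J(\bt_k)+\bh_{k+1}\T\bD_k+\zeta\|\bD_k\|^2$, so \eqref{decrease} holds with
$c=1/\alpha-\|\bA\|^2/8-\beta\zeta$ and $c=1/(2\alpha_0)-\beta\zeta$, respectively.
The backtracking test is passed once $\alpha_k\|\bA\|^2\leq4$, so these stepsizes are
eventually constant. The monotone line search of \cite{Gong2013} is admissible as well.

For an admissible run we write $\Phi^\ast=\lim\Phi(\bt_k)$, and we call
$\varphi_k=\Phi(\bt_k)-\Phi^\ast\geq0$ the objective gap.

\subsection{Convergence for arbitrary data}

For a set $S$ of features, let $U(S)$ be the set of samples $i$ for which some $\bv$
supported in $S$ satisfies $\bA\bv\geq{\bf 0}$ and $\ba_i\T\bv>0$. Define
\begin{equation}\label{svm}
\bu(S)=\argmin\big\{\|\bv\|:\ \supp\bv\subset S,\ \ \ba_i\T\bv\geq1\ (i\in U(S)),\ \
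\ba_i\T\bv=0\ (i\notin U(S))\big\}.
\end{equation}
A large multiple of the sum of the vectors that witness $i\in U(S)$ is feasible.
If the features in $S$ separate the data, then $\bu(S)$ is the hard margin SVM solution on
these features. In general it is, up to scale, the maximum margin vector of \cite{Ji2018}
for the data restricted to $S$.

\begin{theorem}\label{thm:main}
Let $F$ be tame. For all data and every admissible run, the probabilities $p(\bA\bt_k)$
converge and
\[
\Phi(\bt_k)-\Phi^\ast=O(1/k).
\]
Moreover, exactly one of the following holds.
\begin{itemize}
\item[(a)] $\sum_k\|\bD_k\|<\infty$, the iterates converge to a critical point, and
$\varphi_k=O(k^{-1-\epsilon})$ for some $\epsilon>0$.
\item[(b)] $F$ is eventually constant, and $\bt_k/\log k$ converges to a vector
$\bu\neq{\bf 0}$ with $\bu=\bu(\supp\bu)$.
\end{itemize}
\end{theorem}

\begin{remark}
If $F$ is not eventually constant, then every run converges. This includes the bounded
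penalties $|t|/(1+|t|)$ and $\arctan|t|$ on separable data, where $\Phi$ is not coercive.
\end{remark}

\begin{remark}
For a run that is known to have a limit point, (a) follows from the KL theory cited above.
The new content is the treatment of all other runs. The value $\Phi^\ast$ is the limit of
the run, and we do not claim that it is a global or a local minimum.
\end{remark}

\begin{proof}
\emph{Step 1: the probabilities converge.}
By \eqref{decrease}, $\sum\|\bD_k\|^2<\infty$. By \eqref{step}, the vector
$\bxi_k=\nabla l(\bt_k)+\beta\bh_k\in\partial\Phi(\bt_k)$ satisfies
$\|\bxi_k\|\leq C\|\bD_{k-1}\|\to0$. So every limit point of ${\bf p}_k=p(\bA\bt_k)$ is a
critical profile. The steps of ${\bf p}_k$ tend to zero, and Theorem \ref{thm:finite}
gives ${\bf p}_k\to\bpi$. Since the loss is bounded along the run, $\pi_i<1$ for all $i$. Put
\[
I=\{i:\pi_i>0\},\qquad U=\{i:\pi_i=0\},\qquad \lambda_k=\sum_{i\in U}\ell(\ba_i\T\bt_k).
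\]
Then $\bA_I\bt_k$ has a finite limit $\bz^\ast$, $\ba_i\T\bt_k\to\infty$ for $i\in U$, and
$\bh_k\to\bh^\ast=\bA\T\bpi/\beta$.

\emph{Step 2: reduction to a bounded sequence.}
If $F$ is constant on $[\tau,\infty)$, let $D=\emptyset$ and
$B_k=\{j:|\theta_{k,j}|\geq\tau+1\}$. If $F$ is not eventually constant, let $B_k=D$ be
the set of all $j$ for which $\theta_{k,j}$ is unbounded.

Suppose that $D\neq\emptyset$. Then $F$ is bounded, because $\Phi(\bt_k)$ is bounded.
Hence $F'(t)\sim ct^{-q}$ with $q>1$, and as $t\to\infty$,
\begin{equation}\label{tail}
F(\infty)-F(t)\geq ct^{1-q},\qquad F'(t)=o\big(F(\infty)-F(t)\big).
\end{equation}
For $j\in D$ it follows that $h^\ast_j=0$. It also follows that $|\theta_{k,j}|\to\infty$.
Otherwise, since the steps tend to zero, every large $t$ would be a limit point of
$|\theta_{k,j}|$, and we would have $|h_j^\ast|=F'(t)>0$.

In all cases define
\[
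f(\bt)=\sum_{i\in I}\ell(\ba_i\T\bt)+\beta\sum_{j\notin D}F(\theta_j)
+\beta\sum_{j\in D}F(\infty)-\Phi^\ast,\qquad
T_k=\beta\sum_{j\in D}\big(F(\infty)-F(\theta_{k,j})\big),
\]
so that
\begin{equation}\label{split}
\varphi_k=f(\bt_k)+\lambda_k-T_k,\qquad f(\bt_k)\to0 .
\end{equation}
Consider the following linear system in $\bt'$:
\[
\bA_I\bt'=\bA_I\bt_k,\qquad \theta'_j=\theta_{k,j}\ \ (j\notin B_k),\qquad
\mathrm{sign}(\theta_{k,j})\,\theta'_j\geq\tau+1\ \ (j\in B_k\setminus D).
\]
It is solved by $\bt_k$, its right side is bounded in $k$, and only finitely many
coefficient matrices occur. By (R1), applied at the origin, it has solutions $\bt_k'$ that
form a bounded sequence. By construction $f(\bt'_k)=f(\bt_k)$ and
$\partial f(\bt'_k)=\partial f(\bt_k)$. The limit points of $\bt_k'$ form a compact set on
which $f=0$. We cover it by finitely many neighborhoods from (R2) and obtain
$\delta\in(0,1)$ with
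\begin{equation}\label{loj}
|f(\bt_k)|\leq Cm_k^{1+\delta},\qquad m_k=\dist({\bf 0},\partial f(\bt_k)).
\end{equation}
Since $f$ is Lipschitz, $m_k$ is bounded, and in particular $|f(\bt_k)|\leq Cm_k$.

\emph{Step 3: the gap is bounded by the step.}
For large $k$ the vector $\bv=\bt_k-\bt_k'$ satisfies
\[
\supp\bv\subset B_k,\qquad \bA_I\bv={\bf 0},\qquad \ba_i\T\bv\geq1\quad(i\in U).
\]
These conditions depend on $k$ only through $B_k$, so they are also met by a bounded
sequence $\bv_k$. We have
\[
\bv_k\T\bxi_k=-\sum_{i\in U}p_{k,i}\,\ba_i\T\bv_k+\beta\sum_{j\in D}v_{k,j}F'(\theta_{k,j}).
\]
With \eqref{elementary} and \eqref{tail} this gives $\lambda_k\leq C\|\bxi_k\|+o(T_k)$.
Removing from $\bxi_k$ the loss terms indexed by $U$ and the penalty terms indexed by $D$
leaves an element of $\partial f(\bt_k)$, so $m_k\leq\|\bxi_k\|+C\lambda_k+o(T_k)$.
Since $\varphi_k\geq0$, \eqref{split} now gives
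\[
T_k\leq\lambda_k+|f(\bt_k)|\leq C\|\bxi_k\|+o(T_k).
\]
Hence $T_k\leq C\|\bxi_k\|$, and altogether
\begin{equation}\label{key}
\varphi_k+\lambda_k+m_k+T_k\leq C\|\bD_{k-1}\| .
\end{equation}

\emph{Step 4: rates.}
For $\gamma>0$ we have the implication
\begin{equation}\label{recursion}
\varphi_{k-1}-\varphi_k\geq c\varphi_k^{1+\gamma}\quad\Longrightarrow\quad
\varphi_k=O(k^{-1/\gamma}).
\end{equation}
Indeed, summation gives $\varphi_n\geq cn\varphi_{2n}^{1+\gamma}$. The numbers
$x_j=2^{j/\gamma}\varphi_{2^j}$ therefore satisfy $x_{j+1}^{1+\gamma}\leq Cx_j$,
so they are bounded.

By \eqref{decrease} and \eqref{key}, we may take $\gamma=1$. This proves
$\varphi_k=O(1/k)$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{dyadic}
\sum_{n\leq k<2n}\|\bD_k\|\leq C(n\varphi_n)^{1/2}\leq C,
\end{equation}
so $\|\bt_k\|=O(\log k)$. If $D\neq\emptyset$, then \eqref{tail} and \eqref{key} yield
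$\|\bD_{k-1}\|\geq c(\log k)^{1-q}$, which is not square summable. Therefore $D=\emptyset$.

If $U=\emptyset$, then $\varphi_k=f(\bt_k)\leq C\|\bD_{k-1}\|^{1+\delta}$ by \eqref{loj} and
\eqref{key}. So \eqref{recursion} applies with $\gamma=(1-\delta)/(1+\delta)<1$, and the
middle term of \eqref{dyadic} is summable over $n=2^j$. The iterates converge, and the
limit is critical because $\bxi_k\to{\bf 0}$. This is case (a).

From now on let $U\neq\emptyset$. Then the iterates are unbounded while $D=\emptyset$,
so $F$ is eventually constant. For $n<k\leq2n$, \eqref{dyadic} and the Lipschitz property
of $\log\ell$ give $\lambda_n\leq C\lambda_k\leq C\|\bD_{k-1}\|$. Summing over $k$ we get
$n\lambda_n\leq C$, that is,
\begin{equation}\label{lambda}
\lambda_k\leq C/k,\qquad \ba_i\T\bt_k\geq\log k-C\quad(i\in U).
\end{equation}

\emph{Step 5: rescaled limit curves.}
For $t\geq0$ and $i\in U$ put
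\[
\bW_n(t)=\frac{\bt_{\lfloor n^t\rfloor}}{\log n},\qquad
M_{n,i}(t)=\frac1{\log n}\sum_{1\leq k<\lfloor n^t\rfloor}\alpha_kp_{k,i}.
\]
By \eqref{dyadic} and \eqref{lambda}, these functions change by at most $C|t-t'|+C/\log n$
between $t$ and $t'$, and they tend to zero at $t=0$. By the Arzel\`a--Ascoli argument, every
sequence $n\to\infty$ has a subsequence along which they converge locally uniformly to
Lipschitz functions $\bW$ and $M_i$. Any such limit has the following properties for $t>0$.
\begin{itemize}
\item[(i)] $\bA_I\bW(t)={\bf 0}$, and $\ba_i\T\bW(t)\geq t$ for $i\in U$.
\item[(ii)] $M_i$ is nondecreasing, and it is constant near $t$ if $\ba_i\T\bW(t)>t$.
\item[(iii)] If $\bA_I\bv={\bf 0}$ and $\supp\bv\subset\supp\bW(t)$, then
$\bv\T\bW-\sum_{i\in U}M_i\,\ba_i\T\bv$ is constant near $t$.
\end{itemize}
Property (i) follows from the convergence of $\bA_I\bt_k$ and from \eqref{lambda}.
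For (ii) and (iii), consider $k=\lfloor n^{t'}\rfloor$ with $t'$ near $t$ and $n$ large in the
subsequence. In (ii) we have $p_{k,i}\leq k^{-1-\epsilon}$ for some $\epsilon>0$, which is
summable. In (iii) the coordinates of $\bt_{k+1}$ in $\supp\bv$ exceed $\tau$ in modulus.
Thus $\bv\T\bh_{k+1}=0$, and \eqref{step} gives
$\bv\T\bD_k=\alpha_k\sum_{i\in U}p_{k,i}\ba_i\T\bv$, which we sum over $k$.

A Lipschitz function has derivative zero almost everywhere on its zero set. So for almost
every $t$, $W_j(t)=0$ implies $W_j'(t)=0$, and $\ba_i\T\bW(t)=t$ implies $\ba_i\T\bW'(t)=1$.
At such a $t$ the vector $\bv=\bW(t)-t\bW'(t)$ is allowed in (iii), and by (ii) it satisfies
$M_i'(t)\,\ba_i\T\bv=0$ for all $i\in U$. Hence $\bv\T\bW'(t)=0$, and
\begin{equation}\label{monotone}
\frac{d}{dt}\frac{\|\bW(t)\|^2}{t^2}=-\frac{2}{t^3}\,\bv\T\bW(t)
=-\frac{2}{t^3}\|\bW(t)-t\bW'(t)\|^2 .
\end{equation}
Thus $\|\bW(t)\|/t$ is nonincreasing. We claim that
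\begin{equation}\label{rigid}
\|\bW(t)\|/t\mbox{ constant on some }(t_0,1]\quad\Longrightarrow\quad
\bW(1)=\bu(\supp\bW(1)).
\end{equation}
In this situation \eqref{monotone} gives $\bW(t)=t\bu$ on $(t_0,1]$, where $\bu=\bW(1)$.
Let $S=\supp\bu$. The coordinates of $\bt_k$ in $S$ are unbounded, so $h_j^\ast=0$ for $j\in S$.
If $\bv$ is supported in $S$ and $\bA\bv\geq{\bf 0}$, then
$\bpi\T\bA\bv=\beta\bv\T\bh^\ast=0$ forces $\bA_I\bv={\bf 0}$. So $U(S)\subset U$, and
(i) gives $U(S)=U$. By (ii) and (iii), at almost any $t\in(t_0,1)$ the numbers
$\mu_i=M_i'(t)\geq0$ vanish unless $\ba_i\T\bu=1$, and every $\bv$ feasible in \eqref{svm}
satisfies
\[
\bv\T\bu=\sum_{i\in U}\mu_i\ba_i\T\bv\geq\sum_{i\in U}\mu_i=\|\bu\|^2 .
\]
Since $\bu$ is feasible, it is the minimizer, which proves \eqref{rigid}.

\emph{Step 6: convergence in direction.}
The sequence $\bq_k=\bt_k/\log k$ is bounded, its steps tend to zero, and
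$\bq_{\lfloor n^t\rfloor}\to\bW(t)/t$ along the subsequences of Step 5.
Suppose that $\|\bq_k\|$ does not converge. Choose
\[
\liminf\|\bq_k\|<r<r'<\limsup\|\bq_k\|
\]
such that $r'$ differs from the finitely many numbers $\|\bu(S)\|$. Take $k_j\to\infty$ with
$\|\bq_{k_j}\|\leq r$, and let $n_j$ be the first later index with $\|\bq_{n_j}\|\geq r'$.
Pass to a subsequence such that $n_j$ defines a limit curve $\bW$ and
$\log k_j/\log n_j\to t_0$. Then $\|\bW(1)\|=r'$. Also $t_0<1$, since otherwise uniform
convergence would give $\|\bW(1)\|\leq r$. On $(t_0,1]$ we have $\|\bW(t)\|/t\leq r'$, and
monotonicity forces equality. Now \eqref{rigid} contradicts the choice of $r'$.

Hence $\|\bq_k\|$ converges, and $\|\bW(t)\|/t$ is constant for every limit curve.
By \eqref{rigid}, every limit point $\bu$ of $\bq_k$ satisfies $\bu=\bu(\supp\bu)$.
There are finitely many such vectors, so $\bq_k$ converges. The limit is nonzero by (i).
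This is case (b).
\end{proof}

\subsection{Exact rates for divergent runs}

We keep the notation of the previous proof. In case (b) we have $I=\{i:\ba_i\T\bu=0\}$.

\begin{theorem}\label{thm:sharp}
In case (b) of Theorem \ref{thm:main}, suppose that $\alpha_k=\alpha$ for all large $k$ and that
\begin{equation}\label{kappa}
\alpha\kappa<1,\qquad \kappa=\|\bA_I\|^2/8+\beta\zeta .
\end{equation}
Then
\[
\bt_k=\bu\log k+O(\log\log k),\qquad
\Phi(\bt_k)-\Phi^\ast=\frac{\|\bu\|^2+o(1)}{\alpha k}.
\]
\end{theorem}

\begin{remark}\label{rem:rules}
The constant rule always satisfies \eqref{kappa}. The backtracking rule satisfies it
whenever the training loss tends to zero, because then $I=\emptyset$ and $\kappa=\beta\zeta$.
\end{remark}

\begin{remark}
The second formula shows that the rate $O(1/k)$ in Theorem \ref{thm:main} cannot be improved.
The first has the precision obtained in \cite{Soudry2018} for separable data without a penalty.
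\end{remark}

We need an error bound for sums of exponentials whose infimum may not be attained.

\begin{lemma}\label{lem:exp}
Let $\Psi(\br)=\sum_{i\in V}e^{-\ba_i\T\br}+\bu\T\br$ with $V$ finite. Let $\mathcal M$ be an
affine subspace, and let $\bP$ be the orthogonal projection onto its direction space.
Then one of the following holds.
\begin{itemize}
\item $\|\bP\nabla\Psi\|\geq c$ on $\mathcal M$.
\item $\inf_{\mathcal M}\Psi$ is finite, and for every $R$ there is $C$ such that
$\Psi(\br)-\inf_{\mathcal M}\Psi\leq C\|\bP\nabla\Psi(\br)\|$ for all $\br\in\mathcal M$
with $\Psi(\br)\leq R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Q=\{\bm\mu\geq{\bf 0}:\sum_{i\in V}\mu_i\bP\ba_i=\bP\bu\}$.
If $\mathcal Q$ is empty, then $\bP\bu$ lies outside the closed cone generated by the
$\bP\ba_i$, and the first alternative holds.

Otherwise, by convexity, some $\bm\mu^\ast\in\mathcal Q$ has a support $V_+$ that contains
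the support of every element of $\mathcal Q$. On $\mathcal M$ we have $\Psi=\Psi_++\Psi_0$,
where, with $t_i=\ba_i\T\br$,
\[
\Psi_+=\mathrm{const}+\sum_{i\in V_+}(e^{-t_i}+\mu_i^\ast t_i),\qquad
\Psi_0=\sum_{i\in V\setminus V_+}e^{-t_i}.
\]
By (R1), the vector $(e^{-t_i})_{i\in V}$ is within $C\|\bP\nabla\Psi\|$ of $\mathcal Q$.
Hence $\Psi_0\leq C\|\bP\nabla\Psi\|$. Since $\|\nabla\Psi_0\|\leq C\Psi_0$, also
$\|\bP\nabla\Psi_+\|\leq C\|\bP\nabla\Psi\|$.

The function $\Psi_+$ is coercive in $(t_i)_{i\in V_+}$, and this vector ranges over an affine
space. So $\Psi_+$ attains its minimum on $\mathcal M$. If $\Psi(\br)\leq R$, then
$(t_i)_{i\in V_+}$ is bounded, so $\br$ is within a bounded distance of a minimizer of $\Psi_+$.
Convexity gives $\Psi_+(\br)-\min_{\mathcal M}\Psi_+\leq C\|\bP\nabla\Psi_+(\br)\|$.
The claim follows because $\inf_{\mathcal M}\Psi\geq\min_{\mathcal M}\Psi_+$.
\end{proof}

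\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $S=\supp\bu$ and $V=\{i\in U:\ba_i\T\bu=1\}$, and let $\Psi$ be as in Lemma \ref{lem:exp}. Put
\[
\br_k=\bt_k-\bu\log(\alpha k),\qquad \bw_k=k\bD_k-\bu,\qquad \omega_k=\|\bw_k\|,\qquad
E_k=\alpha k\varphi_k+\bu\T\br_k .
\]
Then $\br_k=o(\log k)$ and $\br_{k+1}-\br_k=\bw_k/k+O(k^{-2})$. By \eqref{decrease} we have
$\|\bD_k\|\leq Ck^{-1/2}$. The exponent $\delta$ in \eqref{loj} may be decreased freely,
and we take it so small that $\ba_i\T\bu>1+\delta$ for $i\in U\setminus V$.
By \eqref{elementary} and \eqref{lambda}, the numbers $e^{-\ba_i\T\br_k}$, $i\in V$, are bounded,
and both $\alpha kp_{k,i}$ and $\alpha k\ell(\ba_i\T\bt_k)$ are equal to
\begin{equation}\label{weights}
e^{-\ba_i\T\br_k}+O(1/k)\quad(i\in V),\qquad\qquad O(k^{-\delta})\quad(i\in U\setminus V).
\end{equation}

\emph{Step 1: the iterates stay near finitely many affine spaces.}
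The set $\Lambda_j=\{t:h_j^\ast\in\partial F(t)\}$ is closed and semialgebraic, so it is a
finite union of disjoint closed intervals, some of which may be points. Every finite
limit point of $\theta_{k,j}$ lies in $\Lambda_j$. If $\theta_{k,j}$ is unbounded, then
$h_j^\ast=0$ and $\Lambda_j$ contains all $t$ with $|t|>\tau$. Hence
$\dist(\theta_{k,j},\Lambda_j)\to0$. Since the steps tend to zero, $\theta_{k,j}$
approaches a single one of these intervals, which we call $\Lambda^\ast_j$. Define
\[
r(\bt)=\|\bA_I\bt-\bz^\ast\|+\sum_j\dist(\theta_j,\Lambda_j^\ast).
\]
Then $r(\bt_k)\to0$. For large $k$ we also have $r(\bt_k')=r(\bt_k)$. Indeed, for $j\in B_k$
the interval $\Lambda^\ast_j$ meets, and therefore contains, the open half-line beyond
$\pm\tau$ on which $\theta_{k,j}$ and $\theta'_{k,j}$ lie.

Consider $\psi(\bt,\bh)=\|\beta\bh-\bA_I\T p(\bA_I\bt)\|$ on the compact semialgebraic set
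\[
\{(\bt,\bh):\ \|\bt\|\leq\textstyle\sup_k\|\bt_k'\|,\ r(\bt)\leq\epsilon,\ \bh\in\partial J(\bt)\}.
\]
By Lemma \ref{lem:finite}, with $Q$ vanishing on \eqref{curve}, the equation $\psi=0$ confines
$\bA_I\bt$ to a finite set that does not depend on $\epsilon$. For small $\epsilon$ it therefore
implies $\bA_I\bt=\bz^\ast$, then $\bh=\bh^\ast$, then $\theta_j\in\Lambda_j$ for all $j$, and
finally $r(\bt)=0$. We apply (R3) at $\bt'_{k+1}$, decrease $\delta$ if necessary, and use
\eqref{loj} and \eqref{key}. This gives
\begin{equation}\label{two}
r(\bt_{k+1})\leq Cm_{k+1}^\delta\leq Ck^{-\delta/2},\qquad
|f(\bt_{k+1})|\leq C\|\bD_k\|^{1+\delta}.
\end{equation}

Let $Z_k$ be the set of $j$ for which $\theta_{k+1,j}$ is not in the interior of $\Lambda_j^\ast$.
For $j\in Z_k$ let $b_{k,j}$ be the nearest endpoint of $\Lambda_j^\ast$, and put
\[
\mathcal M_k=\{\br:\ \bA_I\br=\bz^\ast,\ \rho_j=b_{k,j}\ (j\in Z_k)\}.
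\]
Only finitely many such systems occur. Since $\bA_I\bu={\bf 0}$ and $Z_k\cap S=\emptyset$ for
large $k$, the point $\br_{k+1}$ violates the system by at most $r(\bt_{k+1})$. So
$\mathcal M_k\neq\emptyset$ for large $k$, and the projection $\hat{\br}_k$ of $\br_{k+1}$ onto
$\mathcal M_k$ is within $Ck^{-\delta/2}$ of both $\br_{k+1}$ and $\br_k$.

Let $\bP_k$ be the projection onto the direction space of $\mathcal M_k$, and let $\bv$ lie in
that space. In the interior of $\Lambda_j^\ast$ the function $F$ is affine with slope $h_j^\ast$.
Thus $\bv\T\bh_{k+1}=\bv\T\bh^\ast=\bpi\T\bA\bv/\beta=0$. By \eqref{step} and \eqref{weights},
\[
\bv\T\bw_k=\alpha k\sum_{i\in U}p_{k,i}\ba_i\T\bv-\bu\T\bv
=-\bv\T\nabla\Psi(\br_k)+O(k^{-\delta})\|\bv\| .
\]
Also $E_{k+1}=\Psi(\br_{k+1})+\alpha(k+1)f(\bt_{k+1})+O(k^{-\delta})$ by \eqref{split} and
\eqref{weights}. The first two derivatives of $\Psi$ are bounded within unit distance of
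the points $\br_k$, and $\omega_k\leq1$ implies $\|\bD_k\|\leq C/k$. With \eqref{two} we
conclude that
\begin{equation}\label{face}
\|\bP_k\nabla\Psi(\hat{\br}_k)\|\leq\omega_k+Ck^{-\delta/2},\qquad
|E_{k+1}-\Psi(\hat{\br}_k)|\leq Ck^{-\delta/2}\qquad\mbox{if }\omega_k\leq1 .
\end{equation}

\emph{Step 2: a Lyapunov function.}
We repeat the proof of \eqref{decrease} with more care. We have $\bA_I\bD_k=\bA_I\bw_k/k$.
The penalty is constant on the coordinates in $S$, and on the other coordinates $\bD_k$
agrees with $\bw_k/k$. The loss terms indexed by $U$ have Hessian $O(1/k)$ between $\bt_k$
and $\bt_{k+1}$. Therefore
\[
\varphi_{k+1}-\varphi_k\leq-\frac{\|\bD_k\|^2}{\alpha}+\frac{\kappa\omega_k^2}{k^2}
+\frac{C\|\bD_k\|^2}{k}.
\]
Using the identity $-k\|\bD_k\|^2+\bu\T\bw_k/k=-\omega_k^2/k-\bu\T\bD_k$, we get
\begin{align*}
E_{k+1}-E_k&=\alpha k(\varphi_{k+1}-\varphi_k)+\alpha\varphi_{k+1}+\bu\T\bw_k/k+O(k^{-2})\\
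&\leq-(1-\alpha\kappa)\,\omega_k^2/k+\alpha\varphi_{k+1}-\bu\T\bD_k+C\|\bD_k\|^2+Ck^{-2}.
\end{align*}
By \eqref{step}, \eqref{elementary}, \eqref{lambda}, and \eqref{two},
\begin{align}
\bu\T\bD_k&=\alpha\sum_{i\in U}p_{k,i}\ba_i\T\bu\geq\alpha\lambda_k-Ck^{-2},\label{radial}\\
\varphi_{k+1}&=\lambda_{k+1}+f(\bt_{k+1})
=\lambda_k+O\big(\|\bD_k\|/k+\|\bD_k\|^{1+\delta}\big).\label{gap}
\end{align}
The terms $\alpha\lambda_k$ cancel. Since $\|\bD_k\|\leq C(1+\omega_k)/k$, the remaining errors
are at most $Ck^{-1-\delta}(1+\omega_k^2)$. By \eqref{kappa}, for a sufficiently large constant
$C_1$ the sequence $\tilde E_k=E_k+C_1k^{-\delta}$ satisfies
\begin{equation}\label{lyapunov}
\tilde E_k-\tilde E_{k+1}\geq\frac ck\big(\omega_k^2+k^{-\delta}\big).
\end{equation}

\emph{Step 3: the remainder.}
Call $k$ \emph{slow} if $\omega_k\leq c_0$. There are finitely many spaces $\mathcal M_k$.
So by \eqref{face} we can fix $c_0\in(0,1]$ such that the second alternative of
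Lemma \ref{lem:exp} holds for $\mathcal M_k$ at every large slow $k$.

There are infinitely many slow $k$. Otherwise \eqref{lyapunov} would give
$E_k\leq C-c\log k$, whereas $E_k\geq\bu\T\br_k=o(\log k)$. By \eqref{face}, $E_{k+1}$ is
bounded below along the slow $k$. Hence $\tilde E_k$ decreases to a finite limit $E_\infty$.
Again by \eqref{face}, $\inf_{\mathcal M}\Psi\leq E_\infty$ for each space $\mathcal M$ that
occurs at infinitely many slow $k$. Put $\varepsilon_k=\tilde E_k-E_\infty$.
For large slow $k$, Lemma \ref{lem:exp} and \eqref{face} give
\[
\varepsilon_{k+1}\leq\Psi(\hat{\br}_k)-\inf_{\mathcal M_k}\Psi+Ck^{-\delta/2}
\leq C\big(\omega_k+k^{-\delta/2}\big).
\]
The outer inequality also holds when $k$ is not slow, because $\varepsilon_k$ is bounded.
Thus \eqref{lyapunov} yields $\varepsilon_k-\varepsilon_{k+1}\geq c\,\varepsilon_{k+1}^2/k$,
and summation gives $\varepsilon_n\geq c\,\varepsilon_{n^2}^2\log n$.

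Let $n_j=2^{2^j}$ and $x_j=\varepsilon_{n_j}\log n_j$. Then $x_{j+1}^2\leq Cx_j$, so $x_j$ is
bounded. By the Cauchy--Schwarz inequality and \eqref{lyapunov},
\[
\sum_{n_j\leq k<n_{j+1}}\frac{\omega_k}{k}
\leq\Big(\sum_{n_j\leq k<n_{j+1}}\frac1k\Big)^{1/2}
\Big(\sum_{k\geq n_j}\frac{\omega_k^2}{k}\Big)^{1/2}\leq Cx_j^{1/2}\leq C .
\]
There are $O(\log\log k)$ such blocks up to time $k$, so $\br_k=O(\log\log k)$.

\emph{Step 4: the gap.}
Fix $\eta\in(0,1/2)$. Since $\sum\omega_k^2/k<\infty$, for large $n$ each of the intervals
$[(1-\eta)n,n)$ and $[n,(1+\eta)n]$ contains an index $k$ with $\omega_k\leq\eta$.
At such an index, \eqref{gap}, \eqref{weights}, and the equality in \eqref{radial} give
\[
\alpha k\varphi_{k+1}=\alpha k\lambda_k+o(1)=k\,\bu\T\bD_k+o(1)=\|\bu\|^2+O(\eta)+o(1).
\]
The gap is monotone, so $\alpha n\varphi_n=\|\bu\|^2+O(\eta)+o(1)$.
Letting $\eta\to0$ completes the proof.
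\end{proof}

\section{A specific penalty and the iterative firm-shrinkage algorithm}
\label{sec:specific}

We now take the MCP, as in \cite{Shen2017}. With $\tau=1/(2\zeta)$ it is
\begin{equation}\label{mcp}
F(t)=|t|-\zeta t^2\quad(|t|\leq\tau),\qquad F(t)=\tau/2\quad(|t|>\tau).
\end{equation}
For $\alpha\beta<\tau$, the operator $\prox_{\alpha\beta F}$ is the continuous odd function that
vanishes on $[0,\alpha\beta]$, is the identity on $[\tau,\infty)$, and is affine in between.
The iteration \eqref{alg} is then the iterative firm-shrinkage algorithm (IFSA) of
\cite{Shen2017}. Theorems \ref{thm:main} and \ref{thm:sharp} apply to it, and we can also
describe each coordinate.

\begin{theorem}\label{thm:mcp}
For IFSA with either stepsize rule, ${\bf g}=\lim\nabla l(\bt_k)$ exists, and each coordinate
satisfies one of the following.
\begin{itemize}
\item $\theta_{k,j}\to0$ and $|g_j|\leq\beta$. If $|g_j|<\beta$, then $\theta_{k,j}=0$ for all
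large $k$.
\item $\theta_{k,j}\to t$ with $0<|t|<\tau$, and $g_j=-\beta F'(t)\neq0$.
\item $\liminf|\theta_{k,j}|\geq\tau$ and $g_j=0$.
\end{itemize}
\end{theorem}

\begin{remark}
If the training loss tends to zero, then ${\bf g}={\bf 0}$, so the support of $\bt_k$ is
fixed after finitely many iterations. By Remark \ref{rem:rules}, the expansions of
Theorem \ref{thm:sharp} then hold for both stepsize rules.
\end{remark}

\begin{proof}
By Theorem \ref{thm:main} the limit exists, and it equals $-\beta\bh^\ast$. The argument
that $\theta_{k,j}$ approaches one component of $\Lambda_j$, in Step 1 of the previous
proof, applies to every admissible run when $F$ is tame and eventually constant.
For \eqref{mcp}, $\Lambda_j=\{0\}\cup\{t:|t|\geq\tau\}$ if $h_j^\ast=0$. Otherwise
$\Lambda_j$ consists of $0$ and at most one point with $0<|t|<\tau$. This gives the three
cases. If $\theta_{k,j}\to0$ and $\theta_{k,j}\neq0$ infinitely often, then
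$|h_j^\ast|=F'_+(0)=1$, that is, $|g_j|=\beta$.
\end{proof}

\section{Examples}
\label{sec:examples}

All three examples use the constant rule, and the first two use the penalty \eqref{mcp}.

\subsection{Divergence and sharpness of the remainder}

Let $\ba_1=(1,0)$ and $\ba_2=(1,1)$, a degenerate dataset in the sense of \cite{Soudry2018}.
If $\beta<p(\tau)$, then the first entry of every element of $\partial\Phi(\bt)$ is negative
at every $\bt$. There is then no critical point, and every run is in case (b).

For any $\beta$, start with both coordinates above $\tau$. Both increase, so the shrinkage
acts as the identity. The increments of $\theta_{k,1}$ are of order $e^{-\theta_{k,1}}$,
so $e^{\theta_{k,1}}$ is of order $k$. The increments of $\theta_{k,2}$ are of order
$e^{-\theta_{k,1}-\theta_{k,2}}$, so those of $e^{\theta_{k,2}}$ are of order $1/k$. Hence
\[
\bt_k=(\log k,\ \log\log k)+O(1),
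\]
and the remainder in Theorem \ref{thm:sharp} is attained.

\subsection{A penalty that stays active forever}

One might expect a divergent run to become, after finitely many steps, unpenalized gradient
descent on its support. This is false. Take a single sample $\ba_1=(1,1)$, fix
$\theta_{0,1}>\tau$ with $p(\theta_{0,1})<\beta$, and let $\theta_{0,2}$ range over $[0,\tau]$.

Let $O_1$ be the set of initial values for which $\theta_{k,2}+\alpha p_{k,1}<\alpha\beta$
for some $k$. After such a $k$ the second coordinate stays at zero. Let $O_2$ be the set of
initial values for which $\theta_{k,2}>\tau$ for some $k$. After such a $k$ it stays above $\tau$.
The two sets are disjoint and relatively open, with $0\in O_1$ and $\tau\in O_2$.
So some initial value lies in neither.

For that run $0<\theta_{k,2}<\tau$ for all $k$. The first coordinate tends to infinity, and
$\theta_{k,2}\to\tau$ by Theorem \ref{thm:mcp}. Both features are selected at all times,
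yet $\bu=(1,0)$, whereas the maximum margin vector on the two features is $(1/2,1/2)$.

\subsection{No rate without tameness}

Let $d=1$, $\bA={\bf 0}$, and $\alpha=\beta=1$. Form a sequence $s_0,s_1,\ldots$ by
concatenating finite blocks, where block $n\geq1$ is a geometric progression with ratio $2$
that ends at $2^{-n}/6$. Whatever the lengths of the blocks, $s_{k+1}\leq2s_k$ and
$\sum s_k\leq1/3$. Put $t_k=2+\sum_{i\geq k}s_i$.

Define an even function $F$ with $F(0)=0$ as follows. Let $F'(t)=1-t/2$ on $(0,2]$.
Let $F'(t_{k+1})=s_k$, with linear interpolation between these points.
Let $F'(t)=\max(s_0-(t-t_1)/2,0)$ for $t\geq t_1$. Then $F'$ is continuous on $(0,\infty)$,
its slopes are at least $-1/2$, and $tF'(t)\leq F(t)$. So Definition \ref{def:F} holds with
$\zeta=1/4$, and the constant rule is satisfied.

Since $t_{k+1}+F'(t_{k+1})=t_k$, the run from $t_0$ is $\theta_k=t_k$. At the last index of
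block $n$ we have
\[
\varphi_k\geq F(t_k)-F(t_{k+1})\geq s_k^2/2=4^{-n}/72 .
\]
By taking long blocks, we can make $\varphi_k$ exceed any prescribed null sequence infinitely
often. So no rate holds for the whole class in Definition \ref{def:F}.

\section{Conclusion and future work}

For weakly convex penalties with a semialgebraic derivative, we have described proximal
gradient descent for sparse logistic regression on arbitrary data and from an arbitrary
initial point. The fitted probabilities converge, and the objective gap is $O(1/k)$.
The iterates converge, unless the penalty is eventually constant and they escape along a
maximum margin vector for a subset of the features. For the constant stepsize, the escape
and the gap obey sharp asymptotic formulas.

Several questions remain open. Our constants depend on the run, so the results are not
uniform complexity bounds. We do not know whether Theorem \ref{thm:sharp} holds for
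backtracking runs that violate \eqref{kappa}. Penalties such as $1-e^{-|t|}$ and the
accelerated variant of IFSA are not covered.

\end{document}
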